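# PIC Matrices: A Zero-One Proof of the Evaluation Algorithm

Claude

*Autonomous unpublished manuscript*

A PIC matrix makes the probability that a Boolean node is true depend only on how many of its $n$ parents are true. Greiff, Croft and Turtle showed that, for independent parents, their PIC-EVAL algorithm computes the probability of the node in $O(n^2)$ arithmetic operations. We give a proof that needs no invariant and no manipulation of sums. The output and the desired probability are both affine in each parent probability, so it is enough to compare them when every parent is certainly true or certainly false. In that case the algorithm only deletes entries from the two ends of a list. The same argument proves the weighted version of the theorem and the formula for coefficients in arithmetic progression.

Categories and Subject Descriptors: H.3.3 [**Information Storage and Retrieval**]: query formulation

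General Terms: Algorithms; Theory

Additional Key Words and Phrases: Bayesian networks, de Casteljau algorithm, link matrices, multi-affine functions, query operators.

## 1. INTRODUCTION

Greiff, Croft and Turtle [GCT99], following a report by Greiff [Gre96], introduced the PIC matrices as a flexible way of modeling Boolean query operators in an inference network. The probability assigned by such an operator is defined by a sum of $2^n$ terms. Their main theorem says that a triangular recurrence, PIC-EVAL, computes this sum in quadratic time.

Their proof follows the algorithm on arbitrary probabilities and shows that each pass preserves a certain weighted sum. Shorter proofs are available, in particular from the theory of Bézier curves, where the same recurrence occurs. These either find a formula for the intermediate entries or multiply out the passes.

In this paper we do neither. We run the algorithm only on inputs equal to 0 or 1, where there is nothing to calculate. All other inputs follow because a straight line is determined by two points. The theorem is obtained for every $n$, all coefficients and all parent probabilities. The ingredients are classical, and the contribution is the shorter route through them.

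We first recall the definitions and the earlier arguments. We then describe the behavior of the algorithm on zero-one inputs and state the results. Complete proofs are in the appendix.

## 2. LINK MATRICES

### 2.1 The PIC matrices

Let $Q$ be a Boolean node with independent parents $P_1,\ldots,P_n$, where $P_i$ is true with probability $p_i$. A *link matrix* specifies, for each $R\subseteq\{1,\ldots,n\}$, the probability $\alpha_R$ that $Q$ is true given that the true parents are exactly those indexed by $R$. Thus

$$pr(Q\text{ is true})=\sum_{R\subseteq\{1,\ldots,n\}}\alpha_R\prod_{i\in R}p_i\prod_{i\notin R}(1-p_i). \tag{1}$$

Independence is the assumption under which [GCT99] uses eq. 1, and we keep it throughout. The matrix is a *PIC matrix* (for *parent indifference criterion*) if $\alpha_R=\alpha_{|R|}$ for some list of coefficients $\alpha_0,\ldots,\alpha_n$.

### 2.2 The PIC-EVAL algorithm

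Row 0 is the list of coefficients: $\alpha_{0,j}=\alpha_j$. For $i=1,\ldots,n$, pass $i$ forms row $i$ by the rule

$$\alpha_{i,j}=(1-p_i)\,\alpha_{i-1,j}+p_i\,\alpha_{i-1,j+1},\qquad 0\le j\le n-i. \tag{2}$$

The output is $\alpha_{n,0}$, the only entry of row $n$.

There are $n(n+1)/2$ updates, so the algorithm uses $O(n^2)$ arithmetic operations. If $j$ runs upward, each row can overwrite the previous one, and $O(n)$ storage cells suffice.

## 3. EARLIER ARGUMENTS

The proof in [GCT99] introduces the probability $\sigma_j$ that exactly $j$ of the parents $P_{i+1},\ldots,P_n$ are true. It shows by induction that $\sum_j\alpha_{i,j}\sigma_j$ does not depend on $i$. The inductive step shifts a summation index, treats two boundary terms separately, and merges two sums over subsets. A routine alternative is to guess that $\alpha_{i,j}$ is the expectation of $\alpha_{j+S_i}$, where $S_i$ counts the true parents among the first $i$, and to verify this by conditioning on $P_i$.

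Eq. 2 is also de Casteljau's algorithm with a separate parameter for each pass. It evaluates the *polar form*, or *blossom*, of a Bézier curve; see Ramshaw [Ram89] and, for the history, Müller [Mül24]. It is well known in that subject that the output is affine in each parameter and that its values at zeros and ones are the control points. These are the two properties used below.

The closest argument, and the shortest earlier one we know, uses operators. Hosaka [Hos92] treats Bézier curves with a shift operator, and Gravesen [Gra96] regards each pass as an operator that shortens a list. In these terms pass $i$ is $(1-p_i)A+p_iB$, where $A$ deletes the last entry and $B$ deletes the first. One expands the product of the $n$ passes into $2^n$ words, evaluates each word, and matches the words and their weights with the terms of eq. 1. We keep the view of a pass in terms of deletions, and dispense with the operator product, its expansion and the matching.

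In their place we use the uniqueness of the multi-affine extension of a function on $\{0,1\}^n$. This fact underlies Owen's extensions of games [Owe72] and the equivalence test of Blum, Chandra and Wegman for read-once branching programs [BCW80]. Its two-sentence proof is included. The name "zero-one" is borrowed from the analogous principle for sorting networks [Knu73].

## 4. PIC-EVAL ON ZERO-ONE INPUTS

### 4.1 Correctness

When $p_i=0$, eq. 2 copies the previous row without its last entry. When $p_i=1$, it copies the row without its first entry. For example, the inputs $1,0,0,1$ give:

| row | input | entries |
|---|---|---|
| 0 | | $\alpha_0\ \ \alpha_1\ \ \alpha_2\ \ \alpha_3\ \ \alpha_4$ |
| 1 | $p_1=1$ | $\alpha_1\ \ \alpha_2\ \ \alpha_3\ \ \alpha_4$ |
| 2 | $p_2=0$ | $\alpha_1\ \ \alpha_2\ \ \alpha_3$ |
| 3 | $p_3=0$ | $\alpha_1\ \ \alpha_2$ |
| 4 | $p_4=1$ | $\alpha_2$ |

Two parents are true, and the entry left is $\alpha_2$, as it should be. Appendix 1 turns this observation into a proof of the main theorem, which is Theorem 1.5 in the appendix of [GCT99].

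**THEOREM 4.1.1.** *For every PIC matrix and independent parents with any probabilities $p_1,\ldots,p_n$, the output of PIC-EVAL is $\alpha_{n,0}=pr(Q\text{ is true})$.*

### 4.2 Piecewise Linear Functions

A run of coefficients in arithmetic progression gives a closed form for the triangle of entries below it. The following is Lemma 4.3.1 of [GCT99], and it is proved in Appendix 2.

**LEMMA 4.2.1.** *Let $m,s\ge0$ with $m+s\le n$, and suppose that $\alpha_{m+j}=\alpha_m+j\Delta$ for $0\le j\le s$. Then, for $i,j\ge0$ with $i+j\le s$, the entries produced by PIC-EVAL satisfy*

$$\alpha_{i,m+j}=\alpha_m+(j+p_1+\cdots+p_i)\,\Delta.$$

With the partial sums of the $p_i$ at hand, any entry of this triangle can be obtained on demand in constant time. Only $(n-s)(n+s+1)/2$ updates lie outside the triangle. Evaluation therefore takes linear time when $n-s$ is bounded.

### 4.3 Weighted Parents

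A *weighted PIC matrix* has $\alpha_R=\alpha_{|R|}\prod_{i\in R}w_i$ for given weights $w_1,\ldots,w_n\in[0,1]$. The algorithm WPIC-EVAL replaces eq. 2 by

$$\alpha_{i,j}=(1-p_i)\,\alpha_{i-1,j}+w_i\,p_i\,\alpha_{i-1,j+1}. \tag{3}$$

For its correctness [GCT99] refers to [Gre96]. We prove it in Appendix 3.

**THEOREM 4.3.1.** *For every weighted PIC matrix and independent parents with any probabilities $p_1,\ldots,p_n$, the output of WPIC-EVAL is $\alpha_{n,0}=pr(Q\text{ is true})$.*

## 5. CONCLUSIONS

The correctness of PIC-EVAL rests on two observations:

— each parent probability is used in just one pass, and enters that pass affinely;

— when the parents are known with certainty, the algorithm deletes every coefficient but the right one.

The proof needs no formula for the intermediate rows on general inputs, and it never rearranges the sum in eq. 1. Compared with [GCT99], the whole inductive calculation disappears. Compared with the operator argument, which is already short, the saving is the remaining algebra: one inspects a single run of deletions instead of expanding a product into $2^n$ of them.

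## REFERENCES

[BCW80] M. Blum, A. K. Chandra, and M. N. Wegman. Equivalence of free Boolean graphs can be decided probabilistically in polynomial time. *Information Processing Letters*, 10(2):80–82, 1980.

[GCT99] W. R. Greiff, W. B. Croft, and H. Turtle. PIC matrices: a computationally tractable class of probabilistic query operators. *ACM Transactions on Information Systems*, 17(4), 1999. Statement numbers refer to the authors' manuscript.

[Gra96] J. Gravesen. De Casteljau's algorithm revisited. Report, Technical University of Denmark, 1996.

[Gre96] W. R. Greiff. Computationally tractable, conceptually plausible classes of link matrices for the INQUERY inference network. Technical Report TR-96-66, University of Massachusetts, Amherst, 1996.

[Hos92] M. Hosaka. *Modeling of Curves and Surfaces in CAD/CAM*. Springer, Berlin, 1992.

[Knu73] D. E. Knuth. *The Art of Computer Programming, Volume 3: Sorting and Searching*, Section 5.3.4. Addison-Wesley, 1973.

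[Mül24] A. Müller. A tour d'horizon of de Casteljau's work. *Computer Aided Geometric Design*, article 102366, 2024. arXiv:2408.13125.

[Owe72] G. Owen. Multilinear extensions of games. *Management Science*, 18(5):64–79, 1972.

[Ram89] L. Ramshaw. Blossoms are polar forms. *Computer Aided Geometric Design*, 6(4):323–358, 1989.

## APPENDIX

### 1. CORRECTNESS OF PIC-EVAL

Call a function of $p_1,\ldots,p_n$ *multi-affine* if, for each $i$, it has the form $a+bp_i$ when the other variables are held fixed.

**LEMMA 1.1.** *Two multi-affine functions that agree on $\{0,1\}^n$ agree everywhere.*

PROOF. Two affine functions of one variable that differ somewhere must differ at 0 or at 1. So a point where the given functions differ could be moved, one coordinate at a time, to a point of $\{0,1\}^n$ where they still differ. □

**THEOREM 4.1.1.** *For every PIC matrix and independent parents with any probabilities $p_1,\ldots,p_n$, the output of PIC-EVAL is $\alpha_{n,0}=pr(Q\text{ is true})$.*

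PROOF. Each term of eq. 1 is multi-affine. So is each entry produced by the algorithm, because $p_i$ first appears in pass $i$, where it enters affinely, and later passes take linear combinations whose multipliers do not involve $p_i$. By Lemma 1.1 we may assume that every $p_i$ is 0 or 1.

Suppose that $k$ of them are 1. Then exactly $k$ parents are true, with certainty, so $pr(Q\text{ is true})=\alpha_k$. A pass with $p_i=1$ deletes the first entry of the row, and a pass with $p_i=0$ deletes the last. The algorithm therefore deletes the first $k$ and the last $n-k$ of $\alpha_0,\ldots,\alpha_n$, leaving $\alpha_k$. □

### 2. PROOF OF LEMMA 4.2.1

PROOF. Both sides are multi-affine, so we may again assume that all inputs are 0 or 1. The first $i$ passes then delete $k=p_1+\cdots+p_i$ entries from the front of the list, so $\alpha_{i,m+j}=\alpha_{m+j+k}$. Since $j+k\le j+i\le s$, this equals $\alpha_m+(j+k)\Delta$. □

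### 3. PROOF OF THEOREM 4.3.1

PROOF. Both sides are multi-affine for the reasons given in Appendix 1. Assume that all inputs are 0 or 1, and let $R=\{i:p_i=1\}$, so that $pr(Q\text{ is true})=\alpha_R$. Eq. 3 makes the same deletions as eq. 2, and for each $i\in R$ it also multiplies the remaining entries by $w_i$. The entry left is $\alpha_{|R|}\prod_{i\in R}w_i=\alpha_R$. □
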